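# Maximum principle for discrete-time stochastic optimal control problems under sharp conditions on the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which noises the first-order maximum principle holds in two classes of finite-horizon, discrete-time stochastic control problems with $C^1$ coefficients.

In the first class the coefficients are random, the dynamics is Lipschitz and the cost gradients grow with order $\gamma-1\ge0$. The principle holds for all such problems with bounded control domains if and only if $\mathbb E\prod_k(1+|W_k|)^\gamma<\infty$. Under this condition it also holds at every optimal pair in $L^\gamma$, which contains the theorem of Wu and Zhang.

In the second class the noises are independent, the coefficients are deterministic, the diffusion matrix has full row rank, the costs are nonnegative and the control domains are compact (or closed, with coercive running cost). No growth bound is imposed, and the expectations in the adjoint equation are principal values. The principle holds at all optimal controls of finite cost in this class if and only if each noise has, outside some ball, a locally Lipschitz density with $|w||\nabla\rho(w)|\le C\rho(w)$. Cauchy noise satisfies this condition and Gaussian noise does not. For Gaussian noise and compact domains, the principle holds once the optimal total cost has a moment of order greater than one.

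*2020 Mathematics Subject Classification.* 93E20, 93C55, 49K45.

*Key words and phrases.* Maximum principle, discrete-time system, adjoint equation, heavy-tailed noise, integrability.

## 1. Introduction

The maximum principle (MP) converts the optimality of a control into a pointwise condition on a Hamiltonian, evaluated along the solution of an adjoint equation. For controlled diffusions its general form is due to Peng [19]. Early discrete-time versions are collected in [2]. For systems
$$X_{k+1}=b(k,X_k,u_k)+\sigma(k,X_k,u_k)W_k,\qquad k=0,\dots,N-1,$$
the adjoint equation now in use was introduced by Lin and Zhang [17]. Wu and Zhang [22] pointed out that it raises a question of integrability. They proved the MP for convex control domains, Lipschitz dynamics and costs of quadratic growth. Their noise has bounded conditional moments of an order $\alpha\ge N+1$, and their controls lie in $L^{2\alpha/(\alpha-N+1)}$.

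The MP has since been extended to mean-field systems [1, 8], delays [9], recursive utilities [21], model uncertainty [15, 16] and fractional noise [13, 14]. It is now known that the exponents need not grow with $N$. For example, [1] works with square-integrable controls and noise of constant conditional variance, and [15] with independent square-integrable noise. The results in [1, 13–16, 22] all need at least two moments of the noise and globally Lipschitz dynamics. To our knowledge, none of the existing conditions has been shown to be necessary.

The difficulty is that the adjoint equation contains the product of $W_k$ with the gradient of the future cost. Without moments and growth bounds, this product need not be integrable. An arbitrarily small change of the control may also make the cost infinite.

The purpose of this paper is to find the exact conditions on the noise. There are two answers.

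1. **Lipschitz dynamics and random coefficients.** Suppose that the cost gradients grow with order $\gamma-1$. If $\prod_k(1+|W_k|)\in L^\gamma$, the MP holds at every optimal pair in $L^\gamma$ (Theorem 2.3). For every noise violating this condition, there is a problem with finite costs in which the adjoint equation is solvable and the MP is false (Theorem 2.4).

2. **Nondegenerate systems with arbitrary growth.** Suppose that $\sigma$ has full row rank, the costs are nonnegative, and the coefficients are random only through an exogenous environment, given which the noises are independent. A regularity condition on the tail of the noise density then replaces all moment conditions on the noise and all growth bounds. The optimal control must be locally bounded in the state, its cost must lie in a matching space $L^r$, and the adjoint equation is read as a principal value (Theorem 3.5). For independent noises, deterministic coefficients and compact domains or coercive costs, the tail condition for $r=1$ is necessary and sufficient (Theorem 3.6).

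We also prove the sufficient MP for convex problems with arbitrary noise, provided that the adjoint equation is solvable (Theorem 2.5).

Several tools come from earlier work. Pathwise adjoint variables are standard, see [6], and tangent cones were used for nonconvex domains in continuous time in [11]. Moving a derivative onto the noise density is the likelihood ratio method [12]. It was applied to dynamic programs in [4] and combined with pathwise differentiation in [10, 18]. Envelope arguments with one-sided support functions appear in [7, 20].

Section 2 treats Lipschitz systems and Section 3 nondegenerate systems. Examples are given in Section 4, and comparisons with related papers in Section 5.

## 2. Maximum principle for systems with Lipschitz dynamics

### 2.1. Preliminaries and formulation of the problem

Vectors and matrices carry the Euclidean norm and inner product. We write $B_R$ for the closed ball of radius $R$ about the origin, and $C$ for deterministic constants that may change. Put $\mathcal T=\{0,\dots,N-1\}$.

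Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be a filtration on $(\Omega,\mathcal F,\mathbb P)$ with $\mathcal F_0$ trivial. Let $W_k$ be $\mathcal F_{k+1}$-measurable with values in $\mathbb R^d$. The control domains $U_k\subset\mathbb R^m$ are nonempty and need not be convex. The state and the cost are
$$X_{k+1}=b(k,X_k,u_k)+\sigma(k,X_k,u_k)W_k,\qquad X_0=x_0\in\mathbb R^n,\tag{1}$$
$$J(u)=\mathbb E\Big[\sum_{k\in\mathcal T}l(k,X_k,u_k)+h(X_N)\Big].\tag{2}$$
Throughout the paper, $b,\sigma,l$ at time $k$ are $\mathcal F_k$-measurable random functions on $\mathbb R^n\times\operatorname{co}U_k$, and $h$ is an $\mathcal F_N$-measurable random function on $\mathbb R^n$. All are continuously differentiable in $(x,v)$.

A control is *admissible* if each $u_k$ is $\mathcal F_k$-measurable and $U_k$-valued, and each term in (2) has integrable negative part. It is *optimal* if it minimizes $J$ and has finite cost. Given a reference pair $(X^*,u^*)$, we abbreviate $b(k,X_k^*,u_k^*)$ to $b(k)$, and similarly for the other coefficients. The Hamiltonian is
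$$H(k,x,v,p,q)=\langle b(k,x,v),p\rangle+\langle\sigma(k,x,v),q\rangle+l(k,x,v).$$

Fix $\gamma\ge1$ and points $\bar v_k\in\operatorname{co}U_k$. The assumptions of this section are as follows.

**(H1)** The first derivatives of $b$ and $\sigma$, and the values $b(k,0,\bar v_k)$ and $\sigma(k,0,\bar v_k)$, are bounded by a constant.

**(H2)** $|l_x|+|l_v|\le C(1+|x|+|v|)^{\gamma-1}$ and $|h_x|\le C(1+|x|)^{\gamma-1}$. The variables $l(k,0,\bar v_k)$ and $h(0)$ are integrable.

**(H3)** $\Pi:=\prod_{k\in\mathcal T}(1+|W_k|)$ belongs to $L^\gamma$.

We say that $(X^*,u^*)\in L^\gamma$ if all $X_k^*$ and $u_k^*$ are in $L^\gamma$. By (H1), a bounded control has $|X_k|\le C\Pi$. Under (H3), every bounded control therefore gives a pair in $L^\gamma$.

### 2.2. The variation of the cost

Let $\Phi_k(v)$ be the pathwise total cost obtained by replacing $u_k^*(\omega)$ with $v\in\operatorname{co}U_k$ and keeping the other $u_j^*(\omega)$. Define
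$$\lambda_N=h_x(X_N^*),\qquad \lambda_k=H_x(k,X_k^*,u_k^*,\lambda_{k+1},\lambda_{k+1}W_k^\top).\tag{3}$$
By the chain rule,
$$\nabla\Phi_k(u_k^*)=H_v(k,X_k^*,u_k^*,\lambda_{k+1},\lambda_{k+1}W_k^\top).$$

**Lemma 2.1.** *Assume (H1)–(H3) and $(X^*,u^*)\in L^\gamma$. There is $D\in L^1$ that dominates $|\lambda_{k+1}|(1+|W_k|)$ and $|\nabla\Phi_k(u_k^*)|$ for all $k$. Moreover, for $|v-u_k^*|\le1$, the absolute changes of the terms of $\Phi_k$ have sum at most $D|v-u_k^*|$.*

*Proof.* Put $\Xi=1+\sum_j|X_j^*|+\sum_j|u_j^*|$. Backward induction in (3) gives
$$|\lambda_{k+1}|\le C\,\Xi^{\gamma-1}\prod_{j>k}(1+|W_j|).$$
By (H1), the replacement changes each state by at most $C\Pi|v-u_k^*|$. By (H2), it changes each cost term by at most $C(\Xi+\Pi)^{\gamma-1}\Pi|v-u_k^*|$. Take $D=C(\Xi+\Pi)^\gamma$. ∎

### 2.3. The adjoint equation

We define the adjoint equation in a form that also serves in Section 3. Put $\chi_R(w)=\min\{1,(2-|w|/R)^+\}$. Suppose that $\mathbb E[|\zeta|\chi_R(W_k)\mid\mathcal F_k]<\infty$ a.s. for every $R$. We write
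$$\mathrm{p.v.}\,\mathbb E[\zeta\mid\mathcal F_k]=\lim_{R\to\infty,\ R\in\mathbb N}\mathbb E[\zeta\chi_R(W_k)\mid\mathcal F_k]\tag{4}$$
when this limit exists and is finite a.s. For integrable $\zeta$, it is the ordinary conditional expectation. The adjoint equation is
$$\begin{cases}\Lambda_N=h_x(X_N^*),\\ P_k=\mathrm{p.v.}\,\mathbb E[\Lambda_{k+1}\mid\mathcal F_k],\qquad Q_k=\mathrm{p.v.}\,\mathbb E[\Lambda_{k+1}W_k^\top\mid\mathcal F_k],\\ \Lambda_k=H_x(k,X_k^*,u_k^*,P_k,Q_k),\qquad k\in\mathcal T.\end{cases}\tag{5}$$
Being a recursion, it has at most one solution. With ordinary expectations it is the equation of [17, 22]. We write $H_v(k)=H_v(k,X_k^*,u_k^*,P_k,Q_k)$.

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, equation (5) is solvable with ordinary conditional expectations, and $H_v(k)=\mathbb E[\nabla\Phi_k(u_k^*)\mid\mathcal F_k]$.*

*Proof.* By Lemma 2.1 we may set
$$\Lambda_k=\mathbb E[\lambda_k\mid\mathcal F_k],\qquad P_k=\mathbb E[\lambda_{k+1}\mid\mathcal F_k],\qquad Q_k=\mathbb E[\lambda_{k+1}W_k^\top\mid\mathcal F_k].$$
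Since $W_k$ is $\mathcal F_{k+1}$-measurable, the tower property gives the second line of (5). The functions $H_x$ and $H_v$ are affine in $(p,q)$ with $\mathcal F_k$-measurable coefficients. Conditioning (3) and the formula for $\nabla\Phi_k$ on $\mathcal F_k$ gives the remaining claims. ∎

### 2.4. The maximum principle

Let $T_U(a)$ be the contingent cone, that is, the set of limits of $(v_j-a)/t_j$ with $v_j\in U$ and $t_j\downarrow0$. We say that *the MP holds at $u^*$* if (5) is solvable and, almost surely,
$$\langle H_v(k),z\rangle\ge0\qquad\text{for all }z\in T_{U_k}(u_k^*),\ k\in\mathcal T.\tag{6}$$
For convex $U_k$, this says that $\langle H_v(k),v-u_k^*\rangle\ge0$ for all $v\in U_k$.

**Theorem 2.3.** *Assume (H1)–(H3). If $u^*$ is optimal and $(X^*,u^*)\in L^\gamma$, then the MP holds at $u^*$, with ordinary expectations in (5). It is enough that $u^*$ be optimal among the admissible controls $u$ with $u-u^*$ bounded.*

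*Proof.* Lemma 2.2 solves (5). Fix $k$ and a dense sequence $(a_i)$ in $U_k$. For $\varepsilon>0$, let $A_\varepsilon\in\mathcal F_k$ be the event that for every $j\ge1$ some $a_i$ satisfies
$$0<|a_i-u_k^*|<1/j,\qquad\langle H_v(k),a_i-u_k^*\rangle<-\varepsilon|a_i-u_k^*|.$$
Wherever (6) fails at time $k$, some $A_\varepsilon$ with rational $\varepsilon$ occurs. Let $v_j$ be the first such $a_i$ on $A_\varepsilon$, and let $v_j=u_k^*$ elsewhere.

By Lemma 2.1, replacing $u_k^*$ with $v_j$ on any set in $\mathcal F_k$ gives an admissible control. Hence $\mathbb E[\Phi_k(v_j)-\Phi_k(u_k^*)\mid\mathcal F_k]\ge0$. On $A_\varepsilon$, divide by the $\mathcal F_k$-measurable variable $t_j=|v_j-u_k^*|$. Dominated convergence and Lemma 2.2 give
$$0\le\mathbb E\Big[\frac{\Phi_k(v_j)-\Phi_k(u_k^*)}{t_j};A_\varepsilon\Big]=\mathbb E\Big[\Big\langle H_v(k),\frac{v_j-u_k^*}{t_j}\Big\rangle;A_\varepsilon\Big]+o(1)\le-\varepsilon\mathbb P(A_\varepsilon)+o(1).$$
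Thus $\mathbb P(A_\varepsilon)=0$. ∎

The next result shows that (H3) cannot be weakened for any noise.

**Theorem 2.4.** *Suppose that (H3) fails. Then there is a problem with $n=m=1$ and compact convex control domains that satisfies (H1) and (H2) and has the following properties. Every control has finite cost, the optimal control is unique, the solution of (5) is zero, and (6) is false.*

*Consequently, the MP holds at all optimal controls of all problems with (H1), (H2) and bounded control domains if and only if (H3) holds.*

*Proof.* We have $\Pi\le\prod_k(1+\sum_i|W_k^i|)$. Expanding this product, we find $\zeta_k\in\{1,W_k^1,\dots,W_k^d\}$ such that $Z=\prod_k\zeta_k\notin L^\gamma$. Choose $1=c_1<c_2<\cdots$ so that the events $A_j=\{c_j\le|Z|<c_{j+1}\}$ satisfy
$$m_j:=\mathbb E[|Z|^\gamma;A_j]\in[1,\infty).$$
Take a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=0$ and $\phi(t)=1$ for $|t|\ge1$. Then $\phi'(0)=0$.

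Let $U_0=[-\frac12,\frac12]$ and $U_k=\{0\}$ for $k\ge1$. The system
$$X_1=(1+u_0)\zeta_0,\qquad X_{k+1}=X_k\zeta_k\quad(k\ge1)$$
has the form (1) and satisfies (H1). Let $l(0,x,v)=(1-v)/2$ and $l(k,\cdot,\cdot)=0$ for $k\ge1$. Put
$$h(x)=m_j^{-1}2^{-j}|Z|^\gamma\,\phi\big(2^j(x/Z-1)\big)\quad\text{on }A_j,\ j\ge1,$$
and $h=0$ off $\bigcup_jA_j$. The derivative $h_x$ vanishes unless $|x/Z-1|\le\frac12$. In that case $|h_x|\le C|Z|^{\gamma-1}\le C(2|x|)^{\gamma-1}$. Also $\mathbb E\sup_xh\le1$. So (H2) holds and all costs are finite.

Since $X_N=(1+u_0)Z$,
$$J(u)=\frac{1-u_0}2+\sum_{j\ge1}2^{-j}\phi(2^ju_0).$$
For $u_0\ne0$, let $i\ge1$ be the least integer with $2^i|u_0|\ge1$. The series is at least $2^{1-i}>|u_0|$. Hence $u_0^*=0$ is the unique minimizer. We have $h_x(X_N^*)=0$, so $P=Q=0$ and $H_v(0)=-\frac12$. This contradicts (6) at the interior point $0$.

The last assertion follows from this and Theorem 2.3. ∎

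**Remark 1.** Condition (H3) holds if $\mathbb E[|W_k|^\gamma\mid\mathcal F_k]\le C$ for all $k$, by successive conditioning. It also holds if all $W_k\in L^{N\gamma}$, by Hölder's inequality. For independent noises it means that all $W_k\in L^\gamma$.

The sufficient condition needs none of (H1)–(H3).

**Theorem 2.5.** *Let the $U_k$ be convex and let $u^*$ be admissible with finite cost. Suppose that the MP holds at $u^*$, and that $h$ and $H(k,\cdot,\cdot,P_k,Q_k)$ are a.s. convex. Then $u^*$ is optimal.*

*Proof.* Let $u$ be admissible with finite cost, and let $\Delta$ denote the difference between a quantity along $u$ and along $u^*$. Put
$$D_k=\mathbb E\Big[\sum_{j\ge k}\Delta l_j+\Delta h\ \Big|\ \mathcal F_k\Big].$$
We claim that $D_k\ge\langle\Lambda_k,\Delta X_k\rangle$. For $k=N$ this is the convexity of $h$.

Assume the claim for $k+1$. Insert $\Delta X_{k+1}=\Delta b_k+\Delta\sigma_kW_k$, multiply by $\chi_R(W_k)$, condition on $\mathcal F_k$ and let $R\to\infty$. Since $D_{k+1}$ is integrable,
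$$\mathbb E[D_{k+1}\mid\mathcal F_k]\ge\langle P_k,\Delta b_k\rangle+\langle Q_k,\Delta\sigma_k\rangle.$$
Add $\Delta l_k$, and use the convexity of $H$ and then (6):
$$D_k\ge\langle\Lambda_k,\Delta X_k\rangle+\langle H_v(k),\Delta u_k\rangle\ge\langle\Lambda_k,\Delta X_k\rangle.$$
At $k=0$ we obtain $J(u)\ge J(u^*)$. ∎

## 3. Maximum principle for nondegenerate systems without growth conditions

### 3.1. Preliminaries and formulation of the problem

We now drop (H1)–(H3). Fix $1\le r<\infty$ and its conjugate exponent $s\in(1,\infty]$.

**Definition 3.1.** A probability measure $\mu$ on $\mathbb R^d$ has an *$s$-regular tail*, with constants $R_0\ge1$, $\delta\in(0,\frac12)$ and $L$, if the following holds. On $\{|w|>R_0\}$ it has a locally Lipschitz density $\rho$. There is a finite Borel function $\Theta\ge0$ with $\|\Theta\|_{L^s(\mu)}\le L$ such that
$$|\rho(w')-\rho(w)|\le\Theta(w)\rho(w)\frac{|w'-w|}{|w|}\qquad\text{for }|w|\ge2R_0,\ |w'-w|\le\delta|w|.\tag{7}$$

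Nothing is required of $\mu$ inside $B_{R_0}$. The main case is the following condition.

**(T)** Outside some ball, $\mu$ has a locally Lipschitz density $\rho$ with $|w||\nabla\rho(w)|\le C\rho(w)$ a.e.

**Remark 2.** (i) Condition (T) implies an $\infty$-regular tail. Indeed, for large $|w|$ the functions $\log(\rho+\varepsilon)$ are $C/|w|$-Lipschitz on the ball of radius $|w|/4$ about $w$, uniformly in $\varepsilon>0$. Letting $\varepsilon\to0$ gives (7) with constant $\Theta$.

(ii) Condition (T) holds for every law of bounded support and for Student laws of all degrees, including the Cauchy law. It also holds for a density equal to $c|w|^{-d}(\log|w|)^{-2}$ at infinity, which has no moment of positive order.

(iii) A nondegenerate Gaussian law violates (T), but has an $s$-regular tail for every $s<\infty$. The bound $|\nabla\log\rho(w)|\le C(1+|w|)$ gives (7) with $\Theta(w)=C|w|^2e^{C\delta|w|^2}$. This function is in $L^s(\mu)$ for small $\delta$.

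Random coefficients enter through an environment $\xi_0,\dots,\xi_{N-1}$ with values in a Polish space. Put $e_k=(\xi_0,\dots,\xi_{k-1})$. We assume the following.

**(A1)** $\mathcal F_k=\sigma(e_k,W_0,\dots,W_{k-1})$. The conditional law of $(W_k,\xi_k)$ given $\mathcal F_k$ is $\mu_k(e_k,\cdot)\otimes\pi_k(e_k,\cdot)$, where $\mu_k,\pi_k$ are Borel kernels. All $\mu_k(e,\cdot)$ have $s$-regular tails with common constants.

**(A2)** The $U_k$ are Borel sets. At time $k$, the coefficients $b,\sigma,l$ are Borel functions of $(e_k,x,v)$, and $h$ is a Borel function of $(e_N,x)$. On $\mathbb R^n\times U_k$ we have $l,h\ge0$ and $\operatorname{rank}\sigma=n$. On bounded subsets of $\mathbb R^n\times U_k$, the functions $b,\sigma,(\sigma\sigma^\top)^{-1}$ and the first derivatives of $b,\sigma,l,h$ are bounded uniformly in the environment.

**(A3)** The optimal total cost $\Gamma=\sum_kl(k)+h(X_N^*)$ belongs to $L^r$. For all $k$ and $R$, the control $u_k^*$ is essentially bounded on $\{|X_k^*|\le R\}$.

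For deterministic coefficients and closed $U_k$, the local bounds in (A2) follow from continuity. For $r=1$ and bounded $U_k$, every optimal control satisfies (A3).

### 3.2. Affine variations of the noise

Let $f$ take values in $[0,\infty]$. We call $\lambda$ a *supergradient of $f$ at $w$ with bounds $(K,\eta)$* if $f(w)<\infty$, $|\lambda|\le K$ and
$$f(w+z)\le f(w)+K|z|\quad(|z|\le\eta),\qquad f(w+z)\le f(w)+\langle\lambda,z\rangle+o(|z|)\quad(z\to0).$$

We use the following *averaging rule*. Suppose that $\lambda_\zeta$ is a supergradient of $f_\zeta$ at $w$ with bounds $(K_\zeta,\eta)$ for almost every parameter $\zeta$. Suppose also that $K_\zeta$ and $f_\zeta(w)$ are integrable in $\zeta$. Then $\int\lambda_\zeta$ is a supergradient of $\int f_\zeta$ at $w$, with bounds $(\int K_\zeta,\eta)$. To see this, take any sequence $z_j\to0$. The positive parts of the remainders, divided by $|z_j|$, tend to zero and are dominated by $2K_\zeta$.

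In this subsection, $\mu$ has an $s$-regular tail and $f:\mathbb R^d\to[0,\infty]$ is universally measurable with $\|f\|_r:=\|f\|_{L^r(\mu)}<\infty$. For $\theta=(a,A)\in\mathbb R^d\times\mathbb R^{d\times d}$ and a bounded Borel weight $\phi\ge0$, put
$$g[\phi](\theta)=\int\phi(w)f(w+a+Aw)\,\mu(dw).$$
Constants depend only on $d$, $R_0$ and $L$.

**Lemma 3.2.** *For $R\ge4R_0$ and $|\theta|\le\delta/4$,*
$$\big|g[1-\chi_R](\theta)-g[1-\chi_R](0)\big|\le C\|f\|_r|\theta|.$$
*The function $g[1-\chi_R]$ is differentiable at $0$, and its gradient $\mathcal D_R$ tends to zero as $R\to\infty$.*

*Proof.* Let $\tau=(1-\chi_R)\rho$, extended by zero on $B_R$. It is locally Lipschitz on $\mathbb R^d$. A change of variables gives
$$g[1-\chi_R](\theta)=\int f(y)\tau_\theta(y)\,dy,\qquad \tau_\theta(y)=\frac{\tau(y')}{\det(I+A)},\qquad y'=(I+A)^{-1}(y-a).$$
Put $t=|\theta|<\frac18$. Then $|y'-y|\le\frac87t(1+|y|)$.

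If $|y|<R/2$, then $|y'|<R$, so $\tau(y')=\tau(y)=0$. If $|y|\ge R/2$, then $|y'-y|\le2t|y|\le\delta|y|$, and (7) gives
$$|\rho(y')-\rho(y)|\le2t\,\Theta(y)\rho(y).$$
In this case we also have $|\chi_R(y')-\chi_R(y)|\le8t$. Indeed, $\chi_R$ is $1/R$-Lipschitz and both values vanish when $|y|\ge4R$. Finally, $|\det(I+A)^{-1}-1|\le Ct$. Together these bounds give
$$|\tau_\theta(y)-\tau(y)|\le Ct\,(1+\Theta(y))\rho(y)\mathbf 1_{\{|y|\ge R/2\}}.\tag{8}$$

By Hölder's inequality, $\int f(1+\Theta)\,d\mu\le(1+L)\|f\|_r$. This proves the estimate. For almost every $y$, the function $\tau$ is differentiable at $y$, so $\theta\mapsto\tau_\theta(y)$ is differentiable at $0$. By (8) and dominated convergence, $g[1-\chi_R]$ is differentiable at $0$, and
$$|\mathcal D_R|\le C\int_{|y|\ge R/2}f(1+\Theta)\,d\mu\longrightarrow0.\qquad∎$$

The next lemma produces the principal values. It does not require $\lambda$ to be integrable.

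**Lemma 3.3.** *Let $\lambda:\mathbb R^d\to\mathbb R^d$ be Borel. Suppose that for every $R$ there are $\eta_R>0$ and $0\le K_R\in L^1(\mu)$ such that, for $\mu$-a.e. $w\in B_R$, the vector $\lambda(w)$ is a supergradient of $f$ at $w$ with bounds $(K_R(w),\eta_R)$. Then the limit*
$$(p,q)=\lim_{R\to\infty}\int\chi_R(w)\big(\lambda(w),\lambda(w)w^\top\big)\,\mu(dw)$$
*exists. With $R_1=8R_0$, it is a supergradient of $g[1]$ at $0$ with bounds*
$$\Big(C\|f\|_r+C\int K_{R_1}\,d\mu,\ \ \min\Big\{\frac\delta4,\frac{\eta_{R_1}}{1+R_1}\Big\}\Big).$$

*Proof.* For $\mu$-a.e. $w\in B_R$, the function $\theta\mapsto f(w+a+Aw)$ has the supergradient $(\lambda(w),\lambda(w)w^\top)$ at $0$, with bounds $((1+R)K_R(w),\eta_R/(1+R))$. By the averaging rule, if $\phi$ vanishes outside $B_R$, then
$$\mathcal I[\phi]=\int\phi\,(\lambda,\lambda w^\top)\,d\mu$$
is a supergradient of $g[\phi]$ at $0$, with the averaged bounds.

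Put $R_*=4R_0$. For $R\ge R_*$, take $\phi=\chi_R-\chi_{R_*}\ge0$. Near $0$ we have
$$g[\phi]=g[1-\chi_{R_*}]-g[1-\chi_R],$$
and this is differentiable at $0$ by Lemma 3.2. A supergradient of a differentiable function equals its gradient. Therefore
$$\mathcal I[\chi_R]-\mathcal I[\chi_{R_*}]=\mathcal D_{R_*}-\mathcal D_R.$$
Letting $R\to\infty$ shows that $(p,q)$ exists and equals $\mathcal I[\chi_{R_*}]+\mathcal D_{R_*}$.

Now write $g[1]=g[\chi_{R_*}]+g[1-\chi_{R_*}]$. Apply the first paragraph to the first term, whose weight vanishes outside $B_{R_1}$. Apply Lemma 3.2 to the second term. ∎

### 3.3. The maximum principle

Define $V_N=h$ and, backward in $k$,
$$G_k(e,\beta,S)=\iint V_{k+1}\big((e,\xi),\beta+Sw\big)\,\pi_k(e,d\xi)\,\mu_k(e,dw),$$
$$V_k(e,x)=\inf_{v\in U_k}F_k(e,x,v),\qquad F_k=l+G_k(e,b,\sigma).$$
These functions take values in $[0,\infty]$. We usually omit the argument $e=e_k$.

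We use the following facts from [3, Lemma 7.30 and Propositions 7.47, 7.48, 7.50]. Nonnegative lower semianalytic functions are universally measurable and include the nonnegative Borel functions. This class is stable under sums, composition with Borel maps, integration against Borel kernels and partial minimization over Borel sets. Such a minimization admits universally measurable $\varepsilon$-minimizers. In particular, $V_k$, $G_k$ and $F_k$ are well defined.

**Lemma 3.4.** *Assume (A1) and (A2), and let $u^*$ be optimal. Then, almost surely,*
$$V_k(X_k^*)=F_k(X_k^*,u_k^*)\le\mathbb E[\Gamma\mid\mathcal F_k],\qquad k\in\mathcal T.$$

*Proof.* For any admissible control, (A1) gives
$$V_k(X_k)\le F_k(X_k,u_k)=l(k,X_k,u_k)+\mathbb E[V_{k+1}(X_{k+1})\mid\mathcal F_k].\tag{9}$$
Hence $V_0(x_0)\le J(u)$. Successive $\varepsilon$-minimizers, modified on null sets so as to be Borel, give a control with cost at most $V_0(x_0)+N\varepsilon$. Thus $J(u^*)=V_0(x_0)<\infty$, which forces a.s. equality in (9) along $u^*$. Iterating this equality shows that $V_k(X_k^*)$ is the conditional expectation of the remaining cost. ∎

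We can now prove the main theorem.

**Theorem 3.5.** *Assume (A1) and (A2). Then the MP holds at every optimal control satisfying (A3).*

*Proof.* Put $\Gamma_k=1+\mathbb E[\Gamma^r\mid\mathcal F_k]^{1/r}$. Lemma 3.4 and Jensen's inequality give
$$\mathbb E[V_{k+1}(X_{k+1}^*)^r\mid\mathcal F_k]^{1/r}\le\Gamma_k,\qquad\mathbb E[\Gamma_{k+1}\mid\mathcal F_k]\le\Gamma_k.\tag{10}$$
We prove the following statement by backward induction.

**(I$_k$)** The recursion (5) defines $\Lambda_k$. For each $R$ there are deterministic $C_R,\eta_R>0$ such that, a.s. on $\{|X_k^*|\le R\}$, the vector $\Lambda_k$ is a supergradient of $V_k$ at $X_k^*$ with bounds $(C_R\Gamma_k,\eta_R)$.

Statement (I$_N$) follows from (A2). Assume (I$_{k+1}$).

*Step 1. Reduction to Lemma 3.3.* By (A1), we may represent $\mathcal F_{k+1}$-measurable variables as Borel functions of the history up to time $k$ and of $(W_k,\xi_k)=(w,\xi)$. Fix a history with $|X_k^*|\le R$, outside a null set. By Fubini's theorem, we may assume that (I$_{k+1}$) holds for $\mu_k\otimes\pi_k$-a.e. $(w,\xi)$.

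Write
$$\beta=b(k),\qquad S=\sigma(k),\qquad S^+=S^\top(SS^\top)^{-1},$$
so that $SS^+=I$. By (A2) and (A3), the norms of $u_k^*,\beta,S,S^+$ are bounded by a deterministic constant $c=c(R)$. Define
$$f(w)=\int V_{k+1}(\beta+Sw)\,d\pi_k,\qquad\lambda(w)=S^\top\!\!\int\Lambda_{k+1}\,d\pi_k,\qquad\bar\Gamma(w)=\int\Gamma_{k+1}\,d\pi_k.$$
By (10), $\|f\|_r\le\Gamma_k$ and $\int\bar\Gamma\,d\mu_k\le\Gamma_k$.

If $|w|\le\varrho$, then $|X_{k+1}^*|\le R':=c(1+\varrho)$. By (I$_{k+1}$) and the averaging rule, for $\mu_k$-a.e. $w\in B_\varrho$ the vector $\lambda(w)$ is a supergradient of $f$ at $w$, with bounds $(cC_{R'}\bar\Gamma(w),\eta_{R'}/c)$.

Lemma 3.3 therefore applies. It gives a supergradient $(p,q)$ of $g=g[1]$ at $0$, with bounds $(C\Gamma_k,\eta)$. Here $C$ and $\eta$ depend on $R$ but not on the history.

*Step 2. The adjoint variables.* On $\{|w|\le\varrho\}$ we have $|\Lambda_{k+1}|\le C_{R'}\Gamma_{k+1}$. So the truncated conditional expectations in (5) are finite. Since $(S^+)^\top\lambda(w)=\int\Lambda_{k+1}\,d\pi_k$, both principal values exist, and
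$$P_k=(S^+)^\top p,\qquad Q_k=(S^+)^\top q.$$
Thus $\Lambda_k$ is defined, and $|P_k|+|Q_k|+|\Lambda_k|\le C\Gamma_k$.

*Step 3. Expansion of $F_k$.* Put
$$\theta(x,v)=(a,A)=\big(S^+(b(k,x,v)-\beta),\ S^+(\sigma(k,x,v)-S)\big).$$
Then $b(k,x,v)+\sigma(k,x,v)w=\beta+S(w+a+Aw)$. Consequently,
$$F_k(x,v)=l(k,x,v)+g(\theta(x,v)).\tag{11}$$
By Step 2,
$$\langle(p,q),\theta(x,v)\rangle=\langle P_k,b(k,x,v)-\beta\rangle+\langle Q_k,\sigma(k,x,v)-S\rangle.$$
The map $\theta$ is differentiable and vanishes at $(X_k^*,u_k^*)$. Hence
$$\begin{aligned}F_k(x,v)\le{}&F_k(X_k^*,u_k^*)+\langle\Lambda_k,x-X_k^*\rangle+\langle H_v(k),v-u_k^*\rangle\\&+o(|x-X_k^*|+|v-u_k^*|).\end{aligned}\tag{12}$$

For $v=u_k^*$ and $|x-X_k^*|\le1$, assumption (A2) bounds both $|\theta(x,v)|$ and the change of $l$ by $C|x-X_k^*|$. By (11) and Step 1,
$$F_k(x,u_k^*)\le F_k(X_k^*,u_k^*)+C\Gamma_k|x-X_k^*|$$
on a ball about $X_k^*$ whose radius depends only on $R$. We have $V_k\le F_k(\cdot,u_k^*)$, with equality at $X_k^*$ by Lemma 3.4. The last estimate and (12) therefore prove (I$_k$).

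*Step 4. The variational inequality.* By Lemma 3.4, $u_k^*$ minimizes $F_k(X_k^*,\cdot)$ over $U_k$. Taking $x=X_k^*$ in (12) gives
$$\langle H_v(k),v-u_k^*\rangle\ge-o(|v-u_k^*|),\qquad v\in U_k.$$
This implies (6) at time $k$. ∎

### 3.4. Characterization of the noise

Let the $W_k$ be independent, and let them generate the filtration. Denote by $\mathcal C$ the class of problems with deterministic $C^1$ coefficients, closed $U_k$, $l,h\ge0$, $\operatorname{rank}\sigma=n$, and the following coercivity property:
$$\{v\in U_k:\ l(k,x,v)\le R\text{ for some }x\in B_R\}\ \text{ is bounded for all }k,R.\tag{13}$$
Property (13) holds for all compact $U_k$, and also when $l\ge c|v|^2$ with $c>0$.

**Theorem 3.6.** *For independent noises, the following are equivalent.*

*(i) The law of each $W_k$ satisfies (T).*

*(ii) The MP holds at every optimal control of every problem in $\mathcal C$.*

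*(iii) Equation (5) is solvable along every optimal control of every problem in $\mathcal C$ with compact convex control domains.*

*Proof.* (i)⇒(ii). We apply Theorem 3.5 with $r=1$ and a constant environment. Only the local boundedness of $u^*$ needs proof. By Lemma 3.4, $l(k)\le V_k(X_k^*)$. In view of (13), it suffices to show that each $V_k$ is bounded on bounded sets.

This is true for $V_N$. Assume it for $V_{k+1}$. By Lemma 3.4 there are $x^0$ and $v^0\in U_k$ such that
$$\psi(x)=G_k\big(b(k,x,v^0),\sigma(k,x,v^0)\big)$$
is finite at $x^0$. Fix $R\ge|x^0|$, and let $x\in B_R$ with $\psi(x)<\infty$.

Form $\beta,S,f,\theta$ as in the preceding proof, at the point $(x,v^0)$. Then $\|f\|_1=\psi(x)$ and $\psi(x')=g[1](\theta(x',v^0))$. There is $\eta>0$, independent of $x\in B_R$, such that $|\theta(x',v^0)|\le\delta/4$ whenever $x'\in B_R$ and $|x'-x|\le\eta$. The part $g[\chi_{4R_0}]$ is bounded by the induction hypothesis. The part $g[1-\chi_{4R_0}]$ is at most $C\psi(x)$ by Lemma 3.2. Thus
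$$\psi(x')\le C(1+\psi(x)),$$
with $C$ independent of $x,x'\in B_R$. Every point of $B_R$ is reached from $x^0$ in a bounded number of such steps. Hence $V_k\le l(k,\cdot,v^0)+\psi$ is bounded on $B_R$.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Fix $k$ and let $\mu$ be the law of $W_k$. The space $\mathcal E=C^1(\mathbb R^d)\cap L^1(\mu)$ is a Fréchet space for the seminorms $\|\phi\|_{L^1(\mu)}+\|\phi\|_{C^1(B_R)}$. On it, consider the continuous linear maps
$$T_R\phi=\int\chi_R(w)\nabla\phi(w)w^\top\mu(dw),\qquad R\in\mathbb N.$$

Given $0\le\phi\in\mathcal E$, take $n=d$, $b=0$, $\sigma=I$, $U_j=[-1,1]$, and total cost $\sum_ju_j^2+\phi(X_{k+1})$. The zero control is optimal, and $\Lambda_{k+1}=\nabla\phi(W_k)$. The existence of $Q_k$ means that $T_R\phi$ converges. Every $\phi\in\mathcal E$ is the difference of the nonnegative elements $\sqrt{1+\phi^2}$ and $\sqrt{1+\phi^2}-\phi$. So $T_R\phi$ converges for all $\phi\in\mathcal E$.

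By the Banach–Steinhaus theorem, there are $C$ and $R_0\ge1$ such that
$$|T_R\phi|\le C\big(\|\phi\|_{L^1(\mu)}+\|\phi\|_{C^1(B_{R_0})}\big)\qquad\text{for all }R,\phi.$$
Let $O=\{|w|>R_0\}$. For $\phi\in C_c^1(O)$, taking $R$ large yields
$$\Big|\int w^j\partial_i\phi\,d\mu\Big|\le C\int|\phi|\,d\mu.$$
Apply this to $\phi\,w^j/|w|^2$ and sum over $j$. Since
$$\sum_jw^j\partial_i\big(\phi\,w^j/|w|^2\big)=\partial_i\phi-\phi\,w^i/|w|^2,$$
we obtain
$$\Big|\int\partial_i\phi\,d\mu\Big|\le C\int\frac{|\phi|}{|w|}\,d\mu,\qquad\phi\in C_c^1(O).$$

By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, $\partial_i\mu=\kappa_i\mu$ in distributions on $O$, where $|\kappa_i(w)|\le C/|w|$. A Radon measure on an open set whose first derivatives are Radon measures has a Lebesgue density; see [5, Chapter 3]. Thus $\mu=\rho\,dw$ on $O$, with $\rho\in W^{1,1}_{\rm loc}(O)$ and $|\nabla\rho|\le C\rho/|w|$.

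The gradient of $\log(1+\rho)$ is then bounded. Hence $\rho$ has a locally Lipschitz version, and (T) holds. ∎

**Corollary 3.7.** *Let the $W_k$ be independent nondegenerate Gaussian vectors, and consider a problem in $\mathcal C$ with compact control domains. The MP holds at every optimal control whose total cost belongs to $L^r$ for some $r>1$.*

*Proof.* Combine Theorem 3.5 with Remark 2(iii). ∎

## 4. Applications

Both examples have $n=m=d=1$.

### 4.1. Example 1

Consider the control of a phase disturbed by independent standard Cauchy noises, with $U_k=\mathbb R$ and
$$X_{k+1}=X_k+u_k+(1+u_k^2)W_k,\qquad J(u)=\mathbb E\Big[\sum_ku_k^2+1-\cos X_N\Big].$$
The noise has no mean, and $\sigma$ is not Lipschitz. The problem belongs to $\mathcal C$. By Theorem 3.6, every optimal control satisfies
$$2u_k^*(1+Q_k)+P_k=0,\qquad k\in\mathcal T.$$
Here $\Lambda_N=\sin X_N^*$ and $\Lambda_k=P_k$ for $k<N$.

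Put $\beta=X_{N-1}^*+u_{N-1}^*$ and $S=1+(u_{N-1}^*)^2$. The classical integrals
$$\int_{\mathbb R}\frac{\cos Sw}{1+w^2}\,dw=\int_{\mathbb R}\frac{w\sin Sw}{1+w^2}\,dw=\pi e^{-S}$$
give $P_{N-1}=e^{-S}\sin\beta$ and $Q_{N-1}=e^{-S}\cos\beta$. The principal value is needed here, because $\mathbb E[|W_{N-1}\sin X_N^*|\mid\mathcal F_{N-1}]=\infty$.

### 4.2. Example 2

We test the hypotheses of Theorem 3.5. In each case below, (5) is solvable with ordinary expectations and (6) is false.

**(a) Corollary 3.7 fails for $r=1$.** Let $N=1$ and let $W_0$ be standard Gaussian. Take
$$X_1=u_0W_0,\qquad U_0=[\tfrac12,2],\qquad h(x)=\frac{e^{x^2/2}}{(1+x^2)^2}.$$
Since $|h'(x)|\le3|x|h(x)$, the constant
$$M=1+\sup_{1/2\le v\le1}\mathbb E|h'(vW_0)W_0|$$
is finite. Let $l=M(2-v)$. Then $J$ is strictly decreasing on $[\frac12,1]$ and infinite on $(1,2]$. The optimal control is the interior point $1$. However,
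$$H_v(0)=-M+\mathbb E[h'(W_0)W_0]\le-1.$$

**(b) The rank condition cannot be dropped.** Let $N=1$ and let $W_0$ be standard Cauchy. Take $X_1=u_0W_0$, $U_0=[-1,1]$, $l=(1-v)/3$ and $h(x)=x^2/(1+x^2)$. Then
$$J(u)=\frac{1-u_0}3+\frac{|u_0|}{1+|u_0|}.$$
The unique minimizer is $0$. There $P_0=Q_0=0$ and $H_v(0)=-\frac13$.

**(c) Local boundedness of $u^*$ cannot be dropped.** Let $N=2$, with independent standard Cauchy noises. Take $X_1=u_0+W_0$, $X_2=W_1$, $U_0=[-1,1]$ and $U_1=[0,\infty)$. Let the total cost be $u_0^2+(X_1u_1-1)^2$.

An optimal choice is $u_1^*=1/X_1^*$ on $\{X_1^*>0\}$ and $u_1^*=0$ elsewhere. It leaves the cost $u_0^2+\frac12-\frac1\pi\arctan u_0$, whose minimizer lies in $(0,1)$. Since $\Lambda_1=2u_1^*(X_1^*u_1^*-1)=0$, we have $H_v(0)=2u_0^*\ne0$.

**(d) The coefficients cannot depend freely on the noise.** Apply the construction of Theorem 2.4 with $N=\gamma=1$ and Cauchy noise. There $\sigma=1+v\ge\frac12$, the costs are nonnegative and all first derivatives are bounded. The only hypothesis violated is that $h$ depends on $W_0$.

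## 5. Comparisons and concluding remarks

Theorem 2.6 of Wu and Zhang [22] is a special case of Theorem 2.3 with $\gamma=2$. Their conditional moment bound implies (H3) by Remark 1. Their admissible pairs lie in $L^2$ by [22, Lemma 2.1], and their class of controls is stable under bounded perturbations. Under their assumptions the principal values are ordinary expectations, so Theorem 2.5 likewise contains their sufficient condition.

The removal of horizon-dependent exponents is not new in itself; see [1, 15]. The product $\Pi$ already occurs in the estimates of He [15], where it is controlled by independence. What Section 2 adds is the exact condition for arbitrarily dependent noises and every $\gamma\ge1$, together with its necessity.

Section 3 covers systems to which [1, 13–16, 22] do not apply. The noise may have no moments, and the coefficients and their derivatives may grow arbitrarily fast. The techniques of [4, 10, 12, 18] enter only through the change of variables in Lemma 3.2 and the splitting of the noise law. To our knowledge, the identification of the resulting derivative with a principal-value solution of the adjoint equation, and the characterization in Theorem 3.6, are new.

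Some limits should be kept in view. Theorem 3.5 does not contain Theorem 2.3, since it needs nondegeneracy and the structure in (A1) and (A2). The necessity in Theorem 3.6 is obtained through the solvability of the adjoint equation, and it concerns $r=1$. We do not claim that an $s$-regular tail is necessary when $r>1$. Finally, (6) is a first-order condition, and it does not assert a global minimum of the Hamiltonian over a nonconvex domain.
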